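\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.25in]{geometry}

\title{High-Dimensional Binary Search with Gradient Signs:\\ Logarithmic in the Dimension, but Not Accelerated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathrm{O}}
\newcommand{\tO}{\mathrm{\tilde{O}}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\maketitle

\begin{abstract}
In one dimension, binary search minimizes a convex function from the signs of its derivative. We ask what this costs in $d$ dimensions, when a query returns the signs of all partial derivatives and nothing else. For general smooth strongly convex functions, earlier guarantees grow polynomially with $d$. We show that the true dependence is logarithmic. First, we give a deterministic algorithm that reduces the distance to the minimizer by a factor $\epsilon$ in $\bO(\kappa^{3/2}\log^3(2\kappa)\,\log d\,\log(2\kappa/\epsilon))$ queries, where $\kappa$ is the Euclidean condition number. It needs no convexity or smoothness parameter, and with noisy signs it attains the $1/T$ rate with only logarithmic dependence on $d$. Second, we prove that in high dimension every deterministic algorithm needs $\Omega(\kappa\log d\,\log(1/\epsilon))$ queries, even on quadratics. Hence the deterministic query complexity is $\Theta(\log d\,\log(1/\epsilon))$ for every large fixed $\kappa$, and no deterministic algorithm achieves Nesterov acceleration from gradient signs.
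\end{abstract}

\section{Introduction}

Ramdas and Singh \cite{RS13} observed that a line search along a coordinate is a threshold learning problem whose labels are the signs of a partial derivative. They deduced that coordinate descent can be run from gradient signs alone. They also argued that if the gradient is rounded all the way down to one bit per coordinate, convergence remains exponentially fast, and they presented their method as a binary search in higher dimensions.

This leaves a basic question open. The main virtue of gradient descent is that its number of iterations does not depend on the dimension $d$. The method of \cite{RS13} learns one threshold at a time, so it needs more than $d$ queries. Methods that move all coordinates along the sign vector also lose a factor $d$ in their worst-case guarantees. The loss looks unavoidable, because a sign vector does not say which coordinates matter: it may be the same for a gradient that is spread evenly and for one that is concentrated on a single coordinate. Can the $d$ thresholds be learned together, even though moving one coordinate shifts the thresholds of all the others?

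We show that they can, at the price of a factor $\log d$, and that deterministic algorithms must pay this price. We also show that they lose something else, namely acceleration. The first two sections give the setup and the main ideas. Section 3 contains the algorithm and Section 4 the lower bound.

\subsection{Setup of Smooth Strongly Convex Optimization}

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. For $S\subseteq[d]=\{1,\dots,d\}$, the vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. For a differentiable $f:\R^d\to\R$, write $D(y,x)=f(y)-f(x)-\ip{\nabla f(x)}{y-x}$. We assume that $f$ is $\lambda$-strongly convex and $H$-smooth, meaning that for all $x,y$
\[
\frac\lambda2\|y-x\|^2\le D(y,x)\le\frac H2\|y-x\|^2 .
\]
The condition number is $\kappa=H/\lambda$, the minimizer is $x^*$, and the function error is $\Delta(x)=f(x)-f(x^*)$. We use two standard consequences \cite[Section 2.1]{N04}:
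\begin{equation}\label{std}
D(y,x)\ge\frac1{2H}\|\nabla f(y)-\nabla f(x)\|^2,\qquad \|\nabla f(x)\|^2\ge2\lambda\Delta(x).
\end{equation}
An algorithm receives a point $x_0$ and a bound $R\ge\|x_0-x^*\|$. It may query any points of $\R^d$, and it must return $\hat x$ with $\|\hat x-x^*\|\le\epsilon R$. With exact gradients, gradient descent needs $\bO(\kappa\log(1/\epsilon))$ queries, and acceleration reduces the factor $\kappa$ to $\sqrt\kappa$ \cite{NY83,N04}.

\subsection{Sign-Vector Oracles}\label{oracles}

The \emph{sign-vector oracle} returns $\sign(\nabla f(x))\in\{-1,0,1\}^d$. One query corresponds to one gradient evaluation, or to one round of $d$ parallel calls at the same point to the noiseless coordinate oracle of \cite{RS13}. Our algorithm tolerates errors on small partial derivatives. For a vector $\delta\in[0,\infty)^d$, call an answer $s\in\{-1,1\}^d$ at $x$ \emph{$\delta$-accurate} if
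\[
s_j[\nabla f(x)]_j\ge-\delta_j\quad\text{for all }j.
\]
Exact signs, with zeros replaced arbitrarily by $\pm1$, are $0$-accurate.

Optimization from signs goes back at least to Rprop \cite{RB93} and includes signSGD \cite{BWAA18}. Analyses of sign descent \cite{KNS16,BWAA18,BPL20,LMHG25} are governed by the smoothness constant in the $\ell_\infty$ norm, which can be as large as $dH$. The linearly convergent versions in \cite{KNS16,LMHG25} also use gradient magnitudes to set the step size. Methods based on coordinate line searches, including accelerated ones \cite{LGK24}, have costs linear in $d$. The closest work is that of Anikin et al.\ \cite{AGZG26}, who study box bisection with exactly our oracle. On quadratics, their scheme is guaranteed to converge precisely when the Hessian satisfies a generalized diagonal dominance condition, and they prove a lower bound of $\log_2(1/\epsilon)$ queries. For general $f$, we know of no published upper bound that is subpolynomial in $d$, and of no published lower bound that grows with $d$ for fixed $\kappa$ and $\epsilon$.

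Lower bounds are known for two neighbouring models. Basu et al.\ \cite{BKM25} treat nonsmooth problems with one bit per query. Vasin and Gasnikov \cite{VG26} rule out the accelerated rate for gradient methods with a fixed relative error in the Euclidean norm. Neither result covers an oracle that reports all $d$ signs truthfully.

\subsection{Summary of Contributions}

\begin{itemize}
\item We give a deterministic algorithm that needs $\bO(\kappa^{3/2}\log^3(2\kappa)\log d\,\log(2\kappa/\epsilon))$ sign-vector queries (Theorem \ref{upper}). It uses $\bO(d)$ arithmetic operations per query, and it is adaptive to unknown $\lambda$ and $H$.

\item With noisy signs, the same algorithm has function error $\tO(1/T)$ after $T$ queries. The bound depends on the noise through its total variance, and on $d$ only through logarithms (Theorem \ref{noisy}).

\item We prove that every deterministic algorithm needs $\Omega(\kappa\log d\,\log(1/\epsilon))$ queries on quadratics, once $\kappa$ exceeds a constant and $d$ exceeds a fixed power of $\kappa\log(1/\epsilon)$ (Theorem \ref{lower}). Thus our algorithm is optimal in $d$ and $\epsilon$, and no deterministic sign method matches even unaccelerated gradient descent.
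\end{itemize}

\section{Preliminary Insights}

\subsection{What a Sign Change Reveals}

A single sign says nothing about magnitude, but a change of sign does. If the coordinates in a set $F$ have different signs at $x$ and $y$, then by (\ref{std})
\[
\|\nabla f(x)_F\|^2\le\|\nabla f(x)-\nabla f(y)\|^2\le2H\,D(y,x).
\]
Suppose we move every coordinate downhill until its sign changes. We will see that the divergences $D$ along such a path are controlled by the decrease in $f$. So either we have made about as much progress as a gradient step, or the coordinates that changed sign carry little of the gradient. In the second case we give more of the step length to the other coordinates and try again. This can happen only $\bO(\log d)$ times. The algorithm never learns which case occurred, but by convexity it is enough to average the attempts.

The lower bound reverses this reasoning. An adversary keeps a large pool of coordinates whose true scale is undecided, and gives up a fraction of about $1/\sqrt\kappa$ of the pool per query. After about $\sqrt\kappa\log d$ queries it declares that a few of the remaining coordinates had much larger derivatives than the rest. This changes no sign, and it hides one link of the chain in the classical lower bound for gradient methods. That chain has about $\sqrt\kappa\log(1/\epsilon)$ links.

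\subsection{A Maximal Inequality}

Different coordinates change sign at different times. We handle this with the dyadic argument of Rademacher and Menshov.

\begin{lemma}\label{maximal}
Let $g_0,\dots,g_W\in\R^d$ satisfy $\sum_{t=0}^{W-h}\|g_{t+h}-g_t\|^2\le hE$ for $1\le h\le W$. Then
\[
\sum_{j=1}^d\max_{t\le W}(g_{t,j}-g_{0,j})^2\le2E\log_2^2(2W).
\]
\end{lemma}

\begin{proof}
Let $L=\lfloor\log_2W\rfloor+1$ and draw $\theta$ uniformly from $\{1,\dots,2^{L-1}\}$. Consider the family of intervals $[t,t+h]\subseteq[0,W]$ with $h\in\{1,2,4,\dots,2^{L-1}\}$ and $t\equiv\theta\pmod h$. The sum of $\|g_{t+h}-g_t\|^2$ over this family has expectation at most $LE$, so we can fix a $\theta$ for which it is at most $LE$. The maximal members contained in any $[0,t]$ tile it, and at most two of them have the same length. By Cauchy--Schwarz, $(g_{t,j}-g_{0,j})^2$ is at most $2L$ times the sum of the squared increments of coordinate $j$ over the whole family. Summing over $j$ gives the claim.
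\end{proof}

\subsection{Rounding Fractional Weights}

The adversary needs subsets of coordinates that represent all past queries faithfully. It finds them by a standard vertex argument, familiar from discrepancy theory \cite{BF81}.

\begin{lemma}\label{round}
Let $(\phi_j)_{j\in P}$ be a finite family in a vector space of dimension $M$, and let $\theta\in(0,1)$. There is $\gamma\in[0,1]^P$ with $\sum_j\gamma_j\phi_j=\theta\sum_j\phi_j$ and with at most $M$ entries outside $\{0,1\}$.
\end{lemma}

\begin{proof}
The solutions in $[0,1]^P$ form a polytope containing $(\theta,\dots,\theta)$. At a vertex, the $\phi_j$ with $0<\gamma_j<1$ are linearly independent.
\end{proof}

\section{An Adaptive Algorithm with Logarithmic Dependence on $d$}

\subsection{A Parallel Threshold Search Subroutine}

Algorithm \ref{walk} runs one threshold search per coordinate, all at the same time. Coordinate $j$ advances by $p_j$ per query and is frozen at its first sign change. The search ends when the coordinates still moving hold at most a quarter of the squared step length.

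\begin{algorithm}[ht]
\caption{Walk$(x,s,p)$}\label{walk}
\textbf{Input:} point $x$, oracle answer $s$ at $x$, step lengths $p\in(0,\infty)^d$
\begin{algorithmic}[1]
\STATE $y\leftarrow x$, $S\leftarrow[d]$
\WHILE{$\|p_S\|>\|p\|/2$}
\STATE $y_j\leftarrow y_j-s_jp_j$ for every $j\in S$
\STATE Query $y$, and remove from $S$ every $j$ whose answer differs from $s_j$
\ENDWHILE
\end{algorithmic}
\textbf{Output:} $(y,S)$
\end{algorithm}

\begin{lemma}\label{Lwalk}
Let $v=\|p\|$. Suppose that $s$ and all later answers are $\delta$-accurate, where
\begin{equation}\label{tol}
\|\delta\|\le v\sqrt{\lambda H}/24 .
\end{equation}
Then Walk stops after a finite number $W$ of queries. With $F=[d]\setminus S$, there is a number $\Gamma$ such that
\begin{enumerate}
\item[(a)] $Hv^2/2\le\Gamma\le2\big(f(x)-f(y)+Hv^2\big)$,
\item[(b)] $W\le8\sqrt{\Gamma/\lambda}\,/v$,
\item[(c)] $\|\nabla f(x)_F\|^2\le9H\Gamma\log_2^2(2W)$.
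\end{enumerate}
\end{lemma}

\begin{proof}
By reflecting coordinates, assume $s=(1,\dots,1)$. Let $y_t,S_t$ be the values of $y,S$ after $t$ queries, so that $y_0=x$ and $y_t=y_{t-1}-p_{S_{t-1}}$. Let $F_t=S_{t-1}\setminus S_t$. The function $\varphi(z)=f(z)+\ip\delta z$ has the same divergence $D$ as $f$. Put $g_t=\nabla\varphi(y_t)$. Accuracy gives $g_{t,j}\ge0$ for $j\in S_t$ and $g_{t,j}\le2\delta_j$ for $j\in F_t$. In particular $a_t:=\ip{g_t}{p_{S_t}}\ge0$.

We first show that a coordinate can increase $\varphi$ only on its last move. Since $g_{t-1}\ge0$ on $F_t$, we have $\ip{g_t}{p_{F_t}}\ge-\|g_t-g_{t-1}\|\,\|p_{F_t}\|$. Together with (\ref{std}), this gives
\begin{equation}\label{descent}
\varphi(y_{t-1})-\varphi(y_t)=a_t+\ip{g_t}{p_{F_t}}+D(y_{t-1},y_t)\ge a_t-\frac H2\|p_{F_t}\|^2 .
\end{equation}
The sets $F_t$ are disjoint, so $\varphi$ rises by at most $Hv^2/2$ over any part of the walk. On the other hand $\|y_t-y_0\|\ge tv/2$ while the walk lasts. As $\varphi$ is strongly convex, the walk stops.

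Define $\Gamma=\varphi(y_0)-\varphi(y_W)+Hv^2$. Summing (\ref{descent}) gives $\sum_{t=1}^Wa_t\le\Gamma-Hv^2/2$, which proves the first inequality in (a). By smoothness, and since $\varphi(y_W)\le\varphi(y_1)+Hv^2/2$, we also have $a_0\le\varphi(y_0)-\varphi(y_1)+Hv^2/2\le\Gamma$.

The key point is that after time $t$ only coordinates in $S_t$ move, and $g_t$ is nonnegative on them. Hence $\ip{g_t}{y_t-y_{t+h}}\le ha_t$, and by (\ref{descent})
\[
D(y_{t+h},y_t)=\varphi(y_{t+h})-\varphi(y_t)+\ip{g_t}{y_t-y_{t+h}}\le\frac H2\sum_{i=t+1}^{t+h}\|p_{F_i}\|^2+ha_t .
\]
Summing over $t$ and using $\sum_{t=0}^Wa_t\le2\Gamma-Hv^2/2$, we obtain
\begin{equation}\label{key}
\sum_{t=0}^{W-h}D(y_{t+h},y_t)\le2h\Gamma\qquad(1\le h\le W).
\end{equation}

For (b), take $h=\lceil W/2\rceil$, so that the sum has at least $h$ terms. The coordinates in $S_{W-1}$ move at every step, so each term is at least $\frac\lambda2(hv/2)^2$. Thus $\lambda h^2v^2\le16\Gamma$, and (b) follows from $W\le2h$.

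For (a), condition (\ref{tol}) and $Hv^2\le2\Gamma$ give $\|\delta\|\le\sqrt{2\lambda\Gamma}/24$. By (b), $\ip\delta{x-y}\le\|\delta\|Wv\le\Gamma/2$. Substituting this into $\Gamma=f(x)-f(y)+\ip\delta{x-y}+Hv^2$ proves the second inequality.

For (c), let $j\in F_t$. Then $[\nabla f(x)]_j=g_{0,j}-\delta_j$ lies between $-\delta_j$ and $g_{0,j}-g_{t,j}+\delta_j$. By (\ref{std}) and (\ref{key}), Lemma \ref{maximal} applies with $E=4H\Gamma$. Therefore
\[
\|\nabla f(x)_F\|\le\sqrt{8H\Gamma}\log_2(2W)+\|\delta\|\le3\sqrt{H\Gamma}\log_2(2W).\qedhere
\]
\end{proof}

\subsection{Simulating a Gradient Step}

A walk accounts only for the part of the gradient that lies in $F$. Algorithm \ref{step} repeats the walk from the same point and reweights the coordinates, so that each of them lies in $F$ at least half of the time. Lengthening the step of a coordinate whose sign persists is the idea behind Rprop \cite{RB93}. The counting argument is the usual one for multiplicative weights, as in \cite{C95}.

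\begin{algorithm}[ht]
\caption{Step$(x,v)$}\label{step}
\textbf{Input:} point $x$, speed $v>0$
\begin{algorithmic}[1]
\STATE Query $x$ to get $s$. Set $N=\lceil6\log_2d\rceil$ and $\omega\leftarrow(1,\dots,1)$
\FOR{$i=1,\dots,N$}
\STATE $p_j\leftarrow v\sqrt{\omega_j/\|\omega\|_1}$ for every $j$
\STATE $(y^i,S^i)\leftarrow\mathrm{Walk}(x,s,p)$
\STATE $\omega_j\leftarrow2\omega_j$ for every $j\in S^i$
\ENDFOR
\end{algorithmic}
\textbf{Output:} $x^+=\frac1N\sum_iy^i$
\end{algorithm}

The following two quantities are used only in the analysis:
\[
\ell=22+2\log_2\kappa,\qquad A=36\ell^2 .
\]
Since $\ell\le26\sqrt\kappa$, they satisfy $130A\kappa\le2^\ell$.

\begin{lemma}\label{Lstep}
Suppose that all answers are $\delta$-accurate, that (\ref{tol}) holds, and that $\Delta(x)\le32A^2\kappa Hv^2$. Then
\begin{equation}\label{gd}
f(x^+)\le f(x)-\frac{\|\nabla f(x)\|^2}{AH}+Hv^2 .
\end{equation}
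Moreover, Step makes at most $9N\sqrt{\bar\Gamma/\lambda}\,/v$ queries, where $\bar\Gamma=2(f(x)-f(x^+)+Hv^2)$.
\end{lemma}

\begin{proof}
Let $W_i,\Gamma_i,F^i$ be given by Lemma \ref{Lwalk} for the $i$-th walk. By part (a) and convexity, $Hv^2/2\le\frac1N\sum_i\Gamma_i\le\bar\Gamma$. Part (b) and concavity of the square root then give $1+\sum_iW_i\le9N\sqrt{\bar\Gamma/\lambda}/v$. Also $\Gamma_i\le2(\Delta(x)+Hv^2)\le66A^2\kappa Hv^2$, so $2W_i\le130A\kappa\le2^\ell$.

The set $S^i$ holds at most a quarter of the current weight, so each round multiplies $\|\omega\|_1$ by at most $5/4$. If $j$ belongs to $n_j$ of the sets $S^i$, then $2^{n_j}\le d(5/4)^N$, and hence $n_j\le\log_2d+N/3\le N/2$. By part (c),
\[
\frac N2\|\nabla f(x)\|^2\le\sum_i\|\nabla f(x)_{F^i}\|^2\le9\ell^2HN\bar\Gamma ,
\]
which rearranges to (\ref{gd}).
\end{proof}

\subsection{Adaptive Sign Search}

It remains to choose the speed. As in \cite{JN14,RS13}, we use epochs in which the scale is halved. Since we see neither function values nor gradient norms, we end an epoch when the iterates stop making headway in space.

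\begin{algorithm}[ht]
\caption{Adaptive Sign Search}\label{main}
\textbf{Input:} point $x_0$, bound $R\ge\|x_0-x^*\|$
\begin{algorithmic}[1]
\FOR{$e=0,1,2,\dots$}
\STATE $v_e\leftarrow2^{-e}R$, $z_0\leftarrow x_e$, $n\leftarrow0$
\REPEAT
\STATE $n\leftarrow n+1$, $z_n\leftarrow\mathrm{Step}(z_{n-1},v_e)$
\UNTIL{$\|z_i-z_n\|\le nv_e$ for all $i\le n$}
\STATE $x_{e+1}\leftarrow z_n$
\ENDFOR
\end{algorithmic}
\textbf{Output (at any time):} the latest $x_e$
\end{algorithm}

The stopping test can be replaced by the stronger test $\max_{i\le n}\|z_i-z_0\|\le nv_e/2$. That test needs no stored iterates and keeps the arithmetic at $\bO(d)$ per query. The proof below is unchanged, except that the bound on $n$ doubles.

\begin{theorem}\label{upper}
Run Algorithm \ref{main} with exact signs on a $\lambda$-strongly convex, $H$-smooth function, where $\lambda$ and $H$ are unknown. For every $\epsilon\in(0,1)$, its output is within distance $\epsilon R$ of $x^*$ at all times after
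\[
\bO\Big(\kappa^{3/2}\log^3(2\kappa)\,\log d\,\log\frac{2\kappa}\epsilon\Big)
\]
queries. The implied constant is absolute.
\end{theorem}

The theorem follows from a statement about a single epoch.

\begin{lemma}\label{Lepoch}
Consider an epoch with speed $v$ whose answers are $\delta$-accurate, with $\delta$ satisfying (\ref{tol}). If $\Delta(z_0)\le32A^2\kappa Hv^2$, then the epoch ends after $\bO(N(A\kappa)^{3/2})$ queries, and its last point has $\Delta(z_n)\le8A^2\kappa Hv^2$.
\end{lemma}

\begin{proof}
Put $M=8A^2\kappa Hv^2$. When $\Delta(z_i)\le4M$, inequalities (\ref{gd}) and (\ref{std}) give
\[
\Delta(z_{i+1})\le\Big(1-\frac2{A\kappa}\Big)\Delta(z_i)+Hv^2 .
\]
Since $M\ge A\kappa Hv^2/2$, each of the bounds $\Delta\le4M$ and $\Delta\le M$ persists once it holds. In particular, all iterates are within $8A\kappa v$ of $x^*$, and the epoch ends with $n\le\lceil16A\kappa\rceil$. The numbers $\bar\Gamma$ of its $n$ steps sum to at most $2(4M+nHv^2)$. By Lemma \ref{Lstep} and Cauchy--Schwarz, the number of queries is at most
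\[
\frac{9N}{v\sqrt\lambda}\sqrt{2n(4M+nHv^2)}=\bO\big(N(A\kappa)^{3/2}\big).
\]

It now suffices to find $i<n$ with $\|\nabla f(z_i)\|\le4AHv$, because then $\Delta(z_i)\le M$ by (\ref{std}). Suppose there is none, and let $r_i=f(z_i)-f(z_n)$. By (\ref{gd}), for $i<n$,
\begin{equation}\label{drop}
r_i-r_{i+1}\ge\frac{\|\nabla f(z_i)\|^2}{2AH}>8AHv^2 .
\end{equation}
So $r_0>\dots>r_n=0$, and $r_k>4AHnv^2$ for $k=\lfloor n/2\rfloor$. On the other hand, convexity and the stopping test give $r_i\le nv\|\nabla f(z_i)\|$. The first inequality in (\ref{drop}) then gives $(r_i-r_{i+1})/r_i^2\ge\tau$, where $\tau=1/(2AHn^2v^2)$. It follows that $1/r_0\ge\tau$ and that $1/r_{i+1}-1/r_i\ge\tau$ for $i<k$. Hence $r_k\le1/((k+1)\tau)\le4AHnv^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We have $\Delta(x_0)\le HR^2/2$, and the conclusion of Lemma \ref{Lepoch} for one epoch is its hypothesis for the next. By induction, for all $e\ge0$,
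\begin{equation}\label{rate}
\Delta(x_e)\le32A^2\kappa HR^24^{-e},\qquad\text{and so}\qquad\|x_e-x^*\|\le8A\kappa R\,2^{-e}.
\end{equation}
Thus $\lceil\log_2(8A\kappa/\epsilon)\rceil$ epochs suffice, and each makes $\bO(N(A\kappa)^{3/2})$ queries.
\end{proof}

\subsection{Noisy Gradient Signs}

Suppose now that each call at $x$ returns a fresh random vector $\hat s\in\{-1,1\}^d$ with
\[
\sign\big([\nabla f(x)]_j\big)\,\E[\hat s_j]\ge\min\Big\{\frac{|[\nabla f(x)]_j|}{\sigma_j},\frac12\Big\}\quad\text{for all }j,
\]
and put $\sigma^2=\sum_j\sigma_j^2$. The coordinates of $\hat s$ may be dependent. This is a one-sided version of the noise condition in \cite{RS13}. It holds, for example, when $\hat s$ is the sign of the gradient plus Gaussian noise with standard deviations $\sigma_j/2$.

Fix $b\in(0,1/2]$ and a confidence parameter $\alpha\in(0,1)$. We answer the $q$-th query of Algorithm \ref{main}, if it falls in epoch $e$, by the coordinatewise majority of $\lceil2\cdot4^eb^{-2}\ln(2dq^2/\alpha)\rceil$ calls.

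\begin{theorem}\label{noisy}
Let $\kappa_b=\max\{\kappa,(24b\sigma/(\lambda R))^2\}$. With probability at least $1-\alpha$, for every $T$, the output $\hat x$ after $T$ calls satisfies
\[
\Delta(\hat x)=\tO\Big(\frac{\kappa_b^{7/2}\lambda R^2}{b^2T}\Big),
\]
where $\tO$ hides powers of the logarithms of $d,T,\kappa_b$ and $1/\alpha$. The choice $b=1/2$ needs no knowledge of $\lambda$, $H$ or $\sigma$. The choice $b=\min\{1/2,R\sqrt{\lambda H}/(24\sigma)\}$ gives $\Delta(\hat x)=\tO\big(\kappa^{5/2}(\sigma^2/\lambda+HR^2)/T\big)$.
\end{theorem}

\begin{proof}
In epoch $e$ let $\delta_j=2^{-e}b\sigma_j$. If $|[\nabla f(x)]_j|>\delta_j$, then by Hoeffding's inequality the majority for query $q$ is wrong in coordinate $j$ with probability at most $\alpha/(2dq^2)$. So with probability at least $1-\alpha$, every answer is $\delta$-accurate for its epoch.

The function $f$ is also $H_b$-smooth for $H_b=\lambda\kappa_b$, and $\|\delta\|=b\sigma v_e/R\le v_e\sqrt{\lambda H_b}/24$. The algorithm does not use the smoothness constant, so Lemma \ref{Lepoch} and (\ref{rate}) hold with $H_b,\kappa_b$ in place of $H,\kappa$. If the output after $T$ calls is $x_e$, then all calls were made in epochs $0,\dots,e$, and so $T=\tO(\kappa_b^{3/2}4^e/b^2)$. By (\ref{rate}), $\Delta(x_e)=\tO(\kappa_b^2\lambda R^24^{-e})$, and the first claim follows. The second choice of $b$ gives $\kappa_b=\kappa$ and $b^{-2}\le4+576\sigma^2/(\lambda HR^2)$.
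\end{proof}

\section{A Lower Bound for Deterministic Algorithms}

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $\epsilon\le1/C$ and $d\ge(\kappa\log(1/\epsilon))^C$. Then there are $\lambda,H,R$ with $H/\lambda=\kappa$ such that every deterministic algorithm that makes at most
\[
c\,\kappa\,\log d\,\log(1/\epsilon)
\]
sign-vector queries returns a point with $\|\hat x-x^*\|>\epsilon R$ on some $\lambda$-strongly convex, $H$-smooth quadratic with $\|x^*\|\le R$. This holds even if the algorithm knows $\lambda$, $H$ and $R$.
\end{theorem}

The outer argument is classical: a resisting oracle \cite{NY83} builds a chain of coupled directions \cite{N04}, each orthogonal to the earlier queries. With exact gradients, each query reveals the next direction. The new ingredient is a way to keep each direction hidden for order $\sqrt\kappa\log d$ queries while reporting every sign correctly.

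\subsection{Hiding One Direction}

Let $w\ge2$, $T$ and $n\ge(4wT)^6$ be integers, and suppose that $m:=\lfloor(w\ln n)/16\rfloor-1$ satisfies $1\le m\le T$. Later $w$ will be of order $\sqrt\kappa$.

Consider the following game. The adversary is given a subspace $V_0\subseteq\R^n$ and announces a vector $\xi$. It then receives pairs $(x_t,a_t)\in\R^n\times\R$ for $t=1,\dots,m$, and it replies to each with a vector $\psi_t$ before seeing the next. The spaces $V_t=V_0+\mathrm{span}(x_1,\dots,x_t)$ have dimension at most $T$. At the end, the adversary announces a vector $u$, a symmetric matrix $Q$ and a diagonal matrix $\Lambda$ with positive diagonal. These define
\[
q(x,a)=\frac12x^\top Qx+\frac12\big(\ip{\xi+u}x-a\big)^2 .
\]

\begin{lemma}\label{hide}
The adversary can ensure all of the following.
\begin{enumerate}
\item[(i)] $\|\xi\|\le1$, $\xi\perp V_0$, $\|u\|\le w$, $u\perp V_m$, and $\frac12I\preceq Q\preceq40w^2I$.
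\item[(ii)] $Qx=\Lambda x$ for $x\in V_0$, and $\nabla_xq(x_t,a_t)=\Lambda\psi_t$ for $1\le t\le m$.
\item[(iii)] Some vector $\nu$ has $\ip u\nu=1$, $\|\nu\|\le8/w$ and $\nu^\top Q\nu\le210/w^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $V_0$, and let $e_j$ be the coordinate vectors.

\medskip\noindent\emph{Choosing $\xi$.}
Since $\sum_j\|\Pi e_j\|^2\le T$, at least $n/2$ indices satisfy $\|\Pi e_j\|^2\le2T/n$. Apply Lemma \ref{round} to these vectors $\Pi e_j\in V_0$ with $\theta=1/2$. Set $\xi_j=(2\gamma_j-1)/\sqrt n$ on these indices and $\xi_j=0$ elsewhere. Then $\Pi\xi=0$, $\|\xi\|\le1$, and $\|\xi_j\Pi e_j\|\le\sqrt{2T}/n$ for all $j$. The initial pool is $P_{-1}=\{j:\xi_j^2=1/n\}$. At most $T$ of the $\gamma_j$ are fractional, so
\begin{equation}\label{pool}
|P_{-1}|\ge n/3,\qquad\|\Pi\xi_{P_{-1}}\|\le T\sqrt{2T}/n .
\end{equation}

\medskip\noindent\emph{Thinning a pool.}
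Let $P\subseteq P_{-1}$, let $V$ be a subspace of dimension at most $T+1$, and let $\theta\in(0,1)$. To each $j\in P$ attach the number $1$, the vector $\xi_j\Pi e_j\in V_0$, and the bilinear form $(y,y')\mapsto y_jy'_j$ on $V$. These triples lie in a space of dimension at most $6T^2$. Lemma \ref{round} gives weights $\gamma$ which in particular satisfy
\begin{equation}\label{gram}
\sum_{j\in P}\gamma_jy_jy'_j=\theta\sum_{j\in P}y_jy'_j\qquad(y,y'\in V).
\end{equation}
Call $P'=\{j\in P:\gamma_j=1\}$ the $(V,\theta)$-thinning of $P$. Dropping the fractional weights, we get
\begin{gather}
\|y_{P'}\|^2\le\theta\|y_P\|^2\qquad(y\in V),\label{thin1}\\
\theta|P|-6T^2\le|P'|\le\theta|P|,\qquad\|\Pi\xi_{P'}\|\le\|\Pi\xi_P\|+6T^2\sqrt{2T}/n .\label{thin2}
\end{gather}
For $t=0,\dots,m$, as soon as $V_t$ is known, the adversary lets $P_t$ be the $(V_t,1-1/w)$-thinning of $P_{t-1}$. Put $B_0=[n]\setminus P_0$ and $B_t=P_{t-1}\setminus P_t$ for $t\ge1$. The sets $B_0,\dots,B_m,P_m$ partition $[n]$.

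\medskip\noindent\emph{Curvature that is invisible on the pool.}
By (\ref{thin1}), every $y\in V_t$ has $\|y_{B_t\cup P_t}\|^2\le w\|y_{B_t}\|^2$. Hence $y_{B_t}\mapsto y_{B_t\cup P_t}$ is a well-defined linear map on $\{y_{B_t}:y\in V_t\}$. Let $E_t$ be the orthogonal projection onto that subspace followed by this map. Then $E_tx$ depends only on $x_{B_t}$, and
\begin{equation}\label{ext}
\|E_tx\|^2\le w\|x_{B_t}\|^2\ \text{ for all }x,\qquad E_ty=y_{B_t\cup P_t}\ \text{ for }y\in V_t .
\end{equation}
In words, $E_t$ predicts the pool coordinates from the block $B_t$, and it is exact on the queries so far. Define the successive corrections and the remainder by
\[
Z_tx=E_tx-(E_{t-1}x)_{P_{t-1}}\quad(1\le t\le m),\qquad Ux=\sum_{t=0}^m(x-E_tx)_{B_t}+(x-E_mx)_{P_m}.
\]
Telescoping gives $x=E_0x+\sum_{t=1}^mZ_tx+Ux$. Let $G$ be the symmetric matrix with
\begin{equation}\label{G}
x^\top Gx=8w\sum_{t=1}^m\|Z_tx\|^2+2\sum_{t=0}^m\|(x-E_tx)_{B_t}\|^2+2\|(x-E_mx)_{P_m}\|^2 .
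\end{equation}
The last two terms add up to $2\|Ux\|^2$. We claim that
\begin{equation}\label{Gbounds}
I-\Pi\preceq G\preceq35w^2I .
\end{equation}
For the upper bound, (\ref{ext}) gives $\sum_t\|Z_tx\|^2\le4w\|x\|^2$ and $\|Ux\|^2\le2(1+w)\|x\|^2$. For the lower bound, note that $Z_tx=y_{P_{t-1}}$ for some $y\in V_t$. For $t'>t$, the vector $Z_{t'}x$ is supported on $P_{t'-1}$. Applying (\ref{thin1}) to $y$ a total of $t'-t$ times, we get
\[
|\ip{Z_tx}{Z_{t'}x}|\le(1-1/w)^{(t'-t)/2}\|Z_tx\|\,\|Z_{t'}x\| .
\]
Since $\sum_{i\in\mathbb Z}(1-1/w)^{|i|/2}\le4w$, it follows that $\|\sum_tZ_tx\|^2\le4w\sum_t\|Z_tx\|^2$. Finally $E_0x\in V_0$, so $\|(I-\Pi)x\|^2\le\|x-E_0x\|^2\le x^\top Gx$. This proves (\ref{Gbounds}). The bounds do not depend on $m$, which is what allows the game to last for order $w\log n$ rounds.

\medskip\noindent\emph{The replies.}
Let $G_t$ be the matrix obtained by keeping, in the two sums of (\ref{G}), only the terms of index at most $t$, and by dropping the last term. It is known at time $t$. By (\ref{ext}), every omitted term is a multiple of the squared norm of a linear map that vanishes on $V_t$. Hence for $x\in V_t$ we have $Gx=G_tx$, and this vector is supported on $B_0\cup\dots\cup B_t$. For $x\in V_0$ all terms vanish, so $Gx=0$. The adversary replies
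\[
\psi_t=G_tx_t+\Pi x_t+(\ip\xi{x_t}-a_t)\,\xi .
\]

\medskip\noindent\emph{Choosing the scales.}
Let $\pi=(1-1/w)^{m+1}\ge n^{-1/8}$ and $\theta=\pi/w^2$. After the last reply, let $P^*$ be the $(V_m+\mathrm{span}(\xi),\theta)$-thinning of $P_m$, with weights $\gamma$. Let $J$ be diagonal, with $J_{jj}=(\gamma_j/\theta-1)/2$ for $j\in P_m$ and $J_{jj}=0$ otherwise. The adversary announces
\[
\Lambda=I+J,\qquad u=J\xi,\qquad Q=G+\Lambda\Pi\Lambda+J\Pi J .
\]
The diagonal entries of $\Lambda$ are at least $1/2$. By (\ref{gram}), $y^\top Jy'=0$ for all $y,y'\in V_m+\mathrm{span}(\xi)$. Therefore
\begin{equation}\label{orth}
\ip ux=0\quad\text{and}\quad\Pi Jx=0\qquad(x\in V_m).
\end{equation}

To prove (i), note that $J_{jj}^2\le(\gamma_j/\theta^2+1)/4$ on $P_m$. So (\ref{gram}) gives $\|Jy\|^2\le\|y_{P_m}\|^2/\theta$ for $y\in V_0$ and for $y=\xi$. For $y\in V_0$ we have $\|y_{P_m}\|^2\le\pi\|y\|^2$ by (\ref{thin1}), and $\|\xi_{P_m}\|^2=|P_m|/n\le\pi$ by (\ref{thin2}). Hence $\|u\|\le w$ and $\|\Pi J\|=\|J\Pi\|\le w$. The bounds on $Q$ now follow from (\ref{Gbounds}) and
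\[
\tfrac12\|\Pi x\|^2\le\|\Pi x+\Pi Jx\|^2+\|\Pi Jx\|^2\le\big((1+w)^2+w^2\big)\|x\|^2 .
\]

To prove (ii), let $x\in V_m$. By (\ref{orth}), $Qx=Gx+\Lambda\Pi x$, which equals $\Lambda x$ when $x\in V_0$. Since $\xi+u=\Lambda\xi$,
\[
\nabla_xq(x_t,a_t)=G_tx_t+\Lambda\big(\Pi x_t+(\ip\xi{x_t}-a_t)\xi\big).
\]
This equals $\Lambda\psi_t$, because $G_tx_t$ is supported outside $P_m$, where $\Lambda$ is the identity.

To prove (iii), note that there were $m+2\le3T$ thinnings and that $\pi^2n\ge n^{3/4}\ge108w^3T^4$. By (\ref{pool}) and (\ref{thin2}),
\[
|P^*|\ge\frac{\pi^2n}{3w^2}-18T^3\ge\frac{\pi^2n}{4w^2},\qquad n\|\Pi\xi_{P^*}\|\le(T+18T^3)\sqrt{2T}\le27T^4 .
\]
On $P^*$, the entries of $J$ all equal $\eta=(1/\theta-1)/2\ge w^2/(4\pi)$. Take $\nu=n\,\xi_{P^*}/(\eta|P^*|)$. Then $\ip u\nu=1$, and
\[
\|\nu\|^2=\frac n{\eta^2|P^*|}\le\frac{64}{w^2},\qquad\|\Pi J\nu\|=\frac{n\|\Pi\xi_{P^*}\|}{|P^*|}\le\frac1w .
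\]
As $\nu$ is supported on $P_m$, we have $E_t\nu=0$ for all $t$, and so $\nu^\top G\nu=2\|\nu\|^2$. Thus $\nu^\top Q\nu\le(128+81+1)/w^2$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Set
\[
L=\lfloor\sqrt\kappa/36000\rfloor,\quad w=3600L,\quad r=\lfloor\log_2(1/\epsilon)\rfloor-12,\quad K=rL,\quad n=\lfloor d/(2K)\rfloor .
\]
Let $m$ be as in Lemma \ref{hide}, and let $T=Km$. If $C$ is large enough, then $L,r,m\ge1$ and $n\ge\sqrt d\ge(4wT)^6$, and $T-1\ge c\,\kappa\log d\,\log(1/\epsilon)$ for an absolute constant $c>0$. We tell the algorithm that $\lambda=1/2$, $H=\kappa/2$ and $R=\sqrt{600/w}$, and we start it at the origin. We may assume that it makes exactly $T-1$ queries, and we treat its output $\hat x$ as query number $T$.

\medskip\noindent\emph{The function.}
Split the coordinates into $2K$ groups of size $n$, and write $x^k$ for the part of $x$ in group $k$. Each leftover coordinate contributes a term $x_j^2/2$ and plays no further role. Split the queries into $K$ stages of length $m$, and append $K$ more stages of queries at the origin.

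In stage $k$, the adversary plays the game of Lemma \ref{hide} on group $k$. Its space $V_0$ is spanned by the group-$k$ parts of all queries from earlier stages. A query $x$ is presented to the game as the pair $(x^k,Y_{k-1}(x))$, where
\[
Y_0(x)=1,\qquad Y_k(x)=\ip{u_k}{x^k}.
\]
Here $\xi_k,u_k,Q_k,\Lambda_k,q_k,\nu_k$ denote the objects produced in stage $k$. The final function is
\[
f(x)=\sum_{k=1}^{2K}q_k\big(x^k,Y_{k-1}(x)\big)=\frac12\sum_{k=1}^{2K}\Big((x^k)^\top Q_kx^k+\rho_k(x)^2\Big),
\]
where $\rho_k(x)=\ip{\xi_k}{x^k}+Y_k(x)-Y_{k-1}(x)$. By (i), its Hessian lies between $\frac12I$ and $(40w^2+2(1+w)^2+2w^2)I\preceq50w^2I\preceq HI$.

\medskip\noindent\emph{The answers.}
With $\rho_{2K+1}=0$, the part of $\nabla f(x)$ in group $i$ is
\begin{equation}\label{grad}
Q_ix^i+\rho_i(x)(\xi_i+u_i)-\rho_{i+1}(x)u_i .
\end{equation}
Let $x$ be a query in stage $k$. By (i), whatever happens later, we will have $Y_i(x)=0$ for $i\ge k$ and $\ip{\xi_i}{x^i}=0$ for $i>k$. So $\rho_i(x)=0$ for $i>k$, and $\rho_i(x)$ is already known for $i\le k$. The adversary answers as follows.
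\begin{itemize}
\item For $i<k$, it computes (\ref{grad}) and returns its sign.
\item For $i=k$, it returns the sign of the game's reply $\psi$. By (ii), (\ref{grad}) will equal $\Lambda_k\psi$.
\item For $i>k$, it returns $\sign(x^i)$. By (ii), (\ref{grad}) will equal $\Lambda_ix^i$.
\end{itemize}
The matrices $\Lambda_i$ are positive and diagonal, so every answer equals $\sign(\nabla f(x))$, including the zero entries.

\medskip\noindent\emph{The minimizer.}
Write $Y_k^*=Y_k(x^*)$, and let $q_i^*$ be the value of the $i$-th summand of $f$ at $x^*$. Fix $0\le k<2K$ and put $y_i=(1-1/w)^{i-k}Y_k^*$ for $i\ge k$. Modify $x^*$ by replacing its part in each group $i>k$ with $y_i\nu_i$. The first $k$ summands do not change. For $i>k$, part (iii) gives $|\rho_i|\le9|y_{i-1}|/w$ at the modified point, so the $i$-th summand is at most $150y_{i-1}^2/w^2$ there. Since $x^*$ is optimal,
\begin{equation}\label{tail}
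\sum_{i>k}q_i^*\le150\,(Y_k^*)^2/w .
\end{equation}
In the other direction, (i) and Cauchy--Schwarz give
\[
q_i^*\ge\frac14\|(x^*)^i\|^2+\frac12\rho_i(x^*)^2\ge\frac16(Y_i^*-Y_{i-1}^*)^2 .
\]
With $k=0$, the first of these inequalities shows that $\|x^*\|^2\le600/w=R^2$. The second shows that for $1\le i\le L$ with $k+i\le2K$,
\[
(Y_{k+i}^*-Y_k^*)^2\le6i\cdot150\,(Y_k^*)^2/w\le(Y_k^*)^2/4 .
\]
So $|Y_k^*|$ falls by at most a factor $2$ over any $L$ consecutive groups, and $|Y_k^*|\ge2^{-r-1}$ for $K<k\le K+L$. For these $k$ we have $Y_k(\hat x)=0$ and $\|u_k\|\le w$. Therefore
\[
\|\hat x-x^*\|^2\ge\frac{L\,4^{-r-1}}{w^2}\ge\Big(\frac{2^{-r}R}{3000}\Big)^2>\epsilon^2R^2 ,
\]
where the last step uses $2^{-r}\ge4096\,\epsilon$. This proves the theorem. \qed

\section{Discussion}

Theorems \ref{upper} and \ref{lower} determine the cost of binary search in high dimension. For every sufficiently large fixed condition number, and for $d$ at least a fixed power of $\log(1/\epsilon)$, a deterministic algorithm needs $\Theta(\log d\,\log(1/\epsilon))$ sign vectors. The comparison with gradient descent suggested in \cite{RS13} therefore extends to the dependence on dimension, up to one logarithm that cannot be removed. Our gain is in the number of gradient evaluations, or rounds. When each sign must be bought separately, our bound does not improve on coordinate descent.

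The lower bound also shows which information matters. Its adversary could return the entire real vector $\Lambda^{-1}\nabla f(x)$, for one fixed but unknown positive diagonal matrix $\Lambda$. So acceleration is already lost when the algorithm cannot compare the sizes of different partial derivatives, however precisely it can follow each of them.

We have not determined the exponent of $\kappa$, which lies between $1$ and $3/2$. Our algorithm discards its weights after every step, and remembering them may help. The lower bound applies only to deterministic algorithms, since the hidden directions are chosen exactly orthogonal to past queries, and we do not know whether randomization restores acceleration. Finally, we have treated only strong convexity, and we do not claim that the powers of $\kappa$ in Theorem \ref{noisy} are optimal.

\begin{thebibliography}{99}

\bibitem{AGZG26} A. Anikin, A. Gornov, T. Zarodnyuk and A. Gasnikov. Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444, 2026.

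\bibitem{BPL20} L. Balles, F. Pedregosa and N. Le Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.

\bibitem{BKM25} A. Basu, P. Kerger and M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082, 2025.

\bibitem{BF81} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics} 3, 1981.

\bibitem{BWAA18} J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: compressed optimisation for non-convex problems. \emph{ICML}, 2018.

\bibitem{C95} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM} 42, 1995.

\bibitem{JN14} A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. \emph{Stochastic Systems} 4, 2014.

\bibitem{KNS16} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. arXiv:1608.04636, 2016.

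\bibitem{LMHG25} V. Leplat, S. Mayorga, R. Hildebrand and A. Gasnikov. Norm-constrained flows and sign-based optimization: theory and algorithms. arXiv:2508.18510, 2025.

\bibitem{LGK24} A. Lobanov, A. Gasnikov and A. Krasnov. Acceleration exists! Optimization problems when oracle can only compare objective function values. \emph{NeurIPS}, 2024.

\bibitem{NY83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{N04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{RS13} A. Ramdas and A. Singh. Algorithmic connections between active learning and stochastic convex optimization. \emph{ALT}, 2013. arXiv:1505.04214.

\bibitem{RB93} M. Riedmiller and H. Braun. A direct adaptive method for faster backpropagation learning: the RPROP algorithm. \emph{IEEE International Conference on Neural Networks}, 1993.

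\bibitem{VG26} A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

\end{thebibliography}

\end{document}
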